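# Identification and efficiency in case-control studies with sequentially matched controls

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a matched case-control study, the number of controls is usually settled before any exposure is known. The standard analysis then needs effect homogeneity to identify a population risk ratio. Away from the null, it is also less precise than an unmatched study when the matching was unnecessary. We show that one recruitment rule removes both drawbacks: give exposed cases no controls, and recruit for each unexposed case until $m$ controls are unexposed. Under case-base sampling, the crude odds ratio then equals the causal risk ratio among the exposed, whatever the effect modification. When matching was unnecessary, its asymptotic variance is exactly that of an unmatched study of the same expected size. We prove that this rule and its mirror image are the only sequential rules with this efficiency at all effect sizes. For the risk ratio in the whole cohort, $m+\Theta(\sqrt m)$ controls per case are necessary and sufficient to guarantee the classical efficiency $m/(m+1)$ under the null. A related rule identifies marginal per-protocol effects.

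## 1 Introduction

Individual matching can control for factors that are hard to record or to model, such as neighbourhood or a detailed medical history. It also has well-known costs. The crude odds ratio becomes biased, and precision may suffer (Mansournia et al., 2018). With $m$ controls per case, the efficiency relative to unlimited controls is $m/(m+1)$ under the null (Ury, 1975). Away from the null, a matched analysis loses information that an unmatched study would have kept had matching been unnecessary (Breslow, 1981).

The identification results of Penning de Vries and Groenwold (2021) show a further cost. Without matching, case-base sampling identifies the marginal causal risk ratio through inverse probability weights (their Theorem 1). With matching, a ratio of discordant pairs suffices, but the risk ratio must be the same in all strata (their Theorem 7). Their sampling condition lets the number of controls vary, provided that it carries no information about the exposures in the matched set. This suggests a question: if recruitment may depend on those exposures, which costs of matching can be avoided, and by which rules?

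Existing methods for marginal effects use recorded covariates, together with either a known outcome prevalence (Rose and van der Laan, 2009) or a propensity score fitted to the controls (Månsson et al., 2007; Liu et al., 2026). Liu et al. name matched designs as a topic for future work. Exposure-dependent recruitment has been studied for estimating regression parameters. Borgan et al. (1995) and Langholz and Goldstein (2001) give likelihoods for quota sampling, and Keogh (2008) recruits until a control differs in exposure from the case.

Our tools come from sequential estimation. Inverse sampling goes back to Haldane (1945), and Neu and Bartók (2016) use waiting times in place of inverse probability weights in online learning. DeGroot (1959) showed that, for a single Bernoulli sequence, only fixed-size and inverse sampling attain the information bound of Wolfowitz (1947) throughout. Birnbaum and Healy (1960) and Mendo (2025) construct two-stage estimators with guaranteed precision.

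In this paper, we give matched designs that identify population effects with no homogeneity assumption, model or external information. We then determine all sequential rules that lose no precision by matching, and find the order of the extra number of controls that the marginal risk ratio requires. To our knowledge, these results are new.

## 2 Preliminaries

### 2.1 Underlying cohort and causal contrasts

We use the notation of Penning de Vries and Groenwold (2021). Each cohort member has baseline covariates $L_0$ and a binary exposure $A_0$. The variable $Y_K$ indicates an event by the end of follow-up, and $Y_K(a)$ is its counterfactual value when $A_0$ is set to $a$. Consistency, positivity and exchangeability given $L_0$ are assumed throughout. Our main estimands are the marginal risk ratio and the risk ratio among the exposed:
$$
\mathrm{RR}=\frac{\Pr(Y_K(1)=1)}{\Pr(Y_K(0)=1)},\qquad
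\mathrm{RR}_1=\frac{\Pr(Y_K(1)=1\mid A_0=1)}{\Pr(Y_K(0)=1\mid A_0=1)}.
$$

### 2.2 Recruitment rules

For each case, controls are drawn one at a time from the cohort members who share the case's value of $L_0$. A *rule* decides when to stop. It may use the case's exposure, the control exposures seen so far, and randomisation. Every recruited control is retained. Neither the rule nor the analysis uses the value of $L_0$, which need not be recorded.

### 2.3 Precision and cost

We write $C$ for the mean number of controls per case. With $n$ cases, the logarithm of an estimated ratio has asymptotic variance $V/n$. The value of $V$ with unlimited controls is denoted $V_\infty$. Formal definitions are in Appendix A.

## 3 Identification with sequential matching

Table 1 lists the identification results, which are stated and proved in Appendix B.

**Table 1.** Identification without effect homogeneity. Here $e=\Pr(A_0=1\mid L_0)$, and a control is *concordant* if its exposure equals that of the case.

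| Rule | Estimand | Identification strategy | $C$ under the null |
|---|---|---|---|
| Conventional: $m$ controls for every case | Risk ratio standardised with weights $e(1-e)$ | Ratio of discordant pairs (Theorem 1) | $m$ |
| One-sided quota: recruit for unexposed cases only, until $m$ controls are concordant | $\mathrm{RR}_1$ | Crude odds ratio (Theorem 2) | $m$ |
| Mirror image: the same, for exposed cases only | Risk ratio among the unexposed | Crude odds ratio (Theorem 2, exposure relabelled) | $m$ |
| Two-sided quota: recruit for every case until $m$ controls are concordant | $\mathrm{RR}$ | Controls recruited for exposed cases, divided by controls recruited for unexposed cases (Theorem 3) | $2m$ |

### 3.1 Conventional matching

Without homogeneity, the ratio of discordant pairs describes the overlap population of Li et al. (2018). It can point in the opposite direction from both of our estimands.

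Take two equally large strata with exposure prevalences 0.5 and 0.9. Let the risks per thousand with and without exposure be 1 and 2 in the first stratum, and 3 and 1 in the second. The ratio of discordant pairs is 0.88, whereas $\mathrm{RR}=1.33$ and $\mathrm{RR}_1=1.68$. If the number of controls per case is bounded, no analysis of the exposures alone identifies either estimand in all cohorts (Theorem 1).

### 3.2 One-sided quota

Under the one-sided quota rule, the pooled controls represent the people who would have become cases had nobody been exposed. This has three consequences.

1. The crude odds ratio equals $\mathrm{RR}_1$. For $m=1$, the estimate is simply the number of exposed cases divided by the number of exposed controls.
2. The population attributable fraction equals $1-C/m$.
3. A harmful exposure requires fewer than $m$ controls per case on average.

Miettinen's (1972) standardised estimator explains why the matching can be ignored in the analysis. That estimator reduces to the crude odds ratio when the ratio of unexposed controls to unexposed cases is the same in every stratum. The rule forces this ratio to equal $m$, however fine the strata are.

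### 3.3 Two-sided quota

The number of draws needed to find a concordant control has mean equal to the case's inverse probability weight. Applying the quota to all cases therefore identifies $\mathrm{RR}$. With $m=1$, this takes two controls per case on average under the null, however strong the confounding.

For a time-varying exposure, the search can be repeated at each time up to the event, matching on the history at that time. The product of the counts then identifies the marginal risk ratio of 'always exposed' versus 'never exposed', with no constancy assumption on the hazards (Theorem 4).

## 4 Efficiency with sequential matching

The results of this section are stated and proved in Appendix C.

### 4.1 Rules that lose nothing by matching

Suppose that matching was unnecessary, because all strata have the same exposure prevalence $e$ and risk ratio $\theta$. A case is then exposed with probability $\pi=\theta e/(\theta e+1-e)$. An unmatched study with $C$ controls per case has Woolf's (1955) variance,
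$$
\frac1{\pi(1-\pi)}+\frac1{C\,e(1-e)}.
$$

Now consider any rule, analysed with any estimating function that remains unbiased when $e$ varies between matched sets. Conditional logistic regression and the Mantel–Haenszel method are examples. Theorem 5 shows that Woolf's variance is a lower bound. For a given $\theta$, equality at just two values of $e$ forces the rule to be one of the following:

- a one-sided quota rule;
- its mirror image;
- a rule with fixed numbers of controls, in which unexposed cases receive $\theta$ times as many as exposed cases.

Conventional matching is therefore efficient in this sense only at $\theta=1$. The first two rules are efficient at every $\theta$, and no others are.

The gain can be appreciable. At $e=0.2$ and $\theta=6$, the one-sided rule with $m=2$ uses one control per case on average and has $V=125/12$. Pair matching has $V=175/12$, so it needs 40% more participants for the same precision.

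### 4.2 The price of the marginal risk ratio

Under the null, the three efficient designs standardise to the exposed, the unexposed and the overlap population. The whole cohort is not among them, so it must cost more.

Theorem 6 determines the order of this cost. To guarantee $V_\infty/V\ge m/(m+1)$ in every null cohort, exactly $m$ controls per case are needed for $\mathrm{RR}_1$. For $\mathrm{RR}$, the required number lies between
$$
m+\tfrac12\sqrt m-\tfrac94\qquad\text{and}\qquad m+\sqrt{8m}+4.
$$
The upper bound comes from a two-stage rule, in which a short first quota determines a second one. For small $m$ one may use the two-sided quota rule, which meets the guarantee with $2m$ controls.

## 5 Discussion

Three familiar drawbacks of matching are a biased crude odds ratio, reliance on homogeneity, and lost precision when matching is unnecessary. All three depend on how recruitment is stopped, and the one-sided quota rule avoids them together. Its efficiency and uniqueness also hold under survivor and risk-set sampling, with $\theta$ read as a conditional odds ratio or hazard ratio (remark to Theorem 5).

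The rule is not more precise in every cohort. Under the null with varying exposure prevalence, conventional matching weights the strata better. The difference is small for uncommon exposures: the variance ratio is at most 1.0125 if no stratum has a prevalence above 0.2 (remark to Theorem 2).

Sequential recruitment requires that exposure be ascertained as the study proceeds, as is possible with stored specimens or chart review. Our theorems treat controls as independent draws and place no cap on their number. The remark to Theorem 2 covers finite strata and caps when $m=1$.

The lower bounds concern analyses that add up contributions from separate matched sets. If $L_0$ is recorded and has few levels, information can also be pooled across sets. Finally, we have determined the order of the term $\sqrt m$ in Theorem 6, but not its best constant.

---

# Supplementary material

## Appendix A: Notation and set-up

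### Cohorts

The variable $L_0$ takes an arbitrary finite number of values, each with positive probability. Put
$$
e(l)=\Pr(A_0=1\mid L_0=l),\qquad r_a(l)=\Pr(Y_K(a)=1\mid L_0=l).
$$
We assume that these lie in $(0,1)$, that $Y_K=Y_K(A_0)$, and that $Y_K(a)\perp A_0\mid L_0$. Then
$$
\Pr(L_0=l,A_0=a\mid Y_K=1)=\frac{\Pr(L_0=l)\Pr(A_0=a\mid L_0=l)\,r_a(l)}{\Pr(Y_K=1)}.\tag{1}
$$
A cohort is *homogeneous* if $r_1/r_0$ equals a constant $\theta$, and *null* if $r_1=r_0$. We write $\mathbb E^*$ for expectation given $Y_K=1$, including the sampling of controls.

### Rules and statistics

Given a case and its values of $(L_0,A_0)$, the control exposures $A'_1,A'_2,\dots$ are independent Bernoulli$(e(L_0))$ variables. Let $U$ be an independent randomising variable. A *rule* is a stopping time $M\ge0$ for the filtration generated by $(A_0,U,A'_1,\dots,A'_n)$, $n\ge0$. Rules that agree almost surely are regarded as the same.

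The *matched set* is $(A_0,U,M,A'_1,\dots,A'_M)$, and a *statistic* is a real function of it. Let $X_1$ and $X_0$ count the exposed and unexposed controls, so that $M=X_1+X_0$. Put $C=\mathbb E^*[M]$.

Write $P_{a,e}$ and $\mathbb E_{a,e}$ for probability and expectation given $A_0=a$ and $e(L_0)=e$. We consider only rules $M$ and statistics $T$ for which $\mathbb E_{a,e}[M]$ and $\mathbb E_{a,e}[T^2]$ are bounded on compact subsets of $0<e<1$.

### Strategies

A *strategy* is a rule together with a statistic $W\ge0$ such that $w_a(e)=\mathbb E_{a,e}[W]>0$ for $a=0,1$. Its value and variance are
$$
R=\frac{\mathbb E^*[A_0W]}{\mathbb E^*[(1-A_0)W]},\qquad
V=\frac{\mathbb E^*[A_0W^2]}{\mathbb E^*[A_0W]^2}+\frac{\mathbb E^*[(1-A_0)W^2]}{\mathbb E^*[(1-A_0)W]^2}.\tag{2}
$$
By the delta method, the sample analogue $\hat R$ from $n$ independent sets satisfies $\sqrt n\log(\hat R/R)\to N(0,V)$ in distribution. We define $V_\infty$ by replacing $W$ in (2) with its conditional mean $w_{A_0}(e(L_0))$.

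The ratio of discordant pairs is the strategy with $M=m$ and $W=\{A_0X_0+(1-A_0)X_1\}/m$.

### The score identity

The following lemma is a version of classical facts (Wolfowitz, 1947). We prove it under the moment conditions above.

**Lemma 1.** *Put $\sigma^2=e(1-e)$ and $Z=X_1-eM$. For fixed $a$, the laws of the matched set under $P_{a,e}$, $0<e<1$, are mutually absolutely continuous. For every statistic $T$,*
$$
\mathbb E_{a,e}[Z]=0,\qquad \mathbb E_{a,e}[Z^2]=\sigma^2\,\mathbb E_{a,e}[M],\qquad
\mathbb E_{a,e}[TZ]=\sigma^2\frac{d}{de}\mathbb E_{a,e}[T].
$$

*Proof.* The first two identities are Wald's. Write $\mathbb E=\mathbb E_{a,e}$, and let $\Lambda_k$ be the likelihood ratio of the first $k$ draws under $e'=e+t$ versus $e$. Since $M$ is finite under both laws, the matched set has the positive likelihood ratio $\Lambda=\Lambda_M$, with $\mathbb E[\Lambda]=1$. This gives mutual absolute continuity.

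Let $\rho=\sqrt{ee'}+\sqrt{(1-e)(1-e')}$, so that $2(1-\rho)/t^2\to1/(4\sigma^2)$ as $t\to0$. Telescoping gives
$$
1-\mathbb E\sqrt{\Lambda_{M\wedge n}}=(1-\rho)\sum_{k<n}\mathbb E\big[\sqrt{\Lambda_k}\,I(M>k)\big].
$$
The variables $\sqrt{\Lambda_{M\wedge n}}$ are bounded in $L^2$, so we may let $n\to\infty$ to obtain
$$
\mathbb E\big[(\sqrt\Lambda-1)^2\big]=2(1-\rho)\sum_{k\ge0}\mathbb E\big[\sqrt{\Lambda_k}\,I(M>k)\big].
$$
As $t\to0$, the $k$th term tends to $P_{a,e}(M>k)$. By the Cauchy–Schwarz inequality, the terms with $k\ge n$ sum to at most
$$
\Big(\mathbb E_{a,e'}[M]\sum_{k\ge n}P_{a,e}(M>k)\Big)^{1/2},
$$
which tends to zero as $n\to\infty$, uniformly for small $t$. Hence
$$
\mathbb E\big[(\sqrt\Lambda-1)^2\big]/t^2\to\mathbb E[M]/(4\sigma^2)=\mathbb E\big[(Z/2\sigma^2)^2\big].
$$

Also $(\sqrt\Lambda-1)/t\to Z/(2\sigma^2)$ pointwise. Since the norms converge, the convergence holds in $L^2$. The variables $T(\sqrt\Lambda+1)$ are bounded in $L^2$ and converge pointwise, hence weakly, to $2T$. Therefore
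$$
\frac{\mathbb E_{a,e'}[T]-\mathbb E_{a,e}[T]}t=\mathbb E\Big[T(\sqrt\Lambda+1)\frac{\sqrt\Lambda-1}t\Big]\to\frac{\mathbb E[TZ]}{\sigma^2}.\qquad\blacksquare
$$

We will also use that the number of draws needed for $m$ successes, at success probability $p$, has mean $m/p$ and variance $m(1-p)/p^2$.

## Appendix B: Identification results for sequential matching

### Intention-to-treat effect

**Theorem 1 (Estimands of matched strategies).**

*(i) A strategy has $R=\theta$ in every homogeneous cohort if and only if $e\,w_1(e)=(1-e)\,w_0(e)$ for all $e$. In that case, writing $h(e)$ for the common value, every cohort satisfies*
$$
R=\frac{\mathbb E[h(e(L_0))Y_K(1)]}{\mathbb E[h(e(L_0))Y_K(0)]}.
$$

*(ii) A strategy has $R=\mathrm{RR}$ in every cohort if and only if the condition in (i) holds with $h$ constant. It has $R=\mathrm{RR}_1$ in every cohort if and only if the condition holds with $h(e)\propto e$.*

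*(iii) If $M$ is bounded, the distribution of the matched set determines neither $\mathrm{RR}$ nor $\mathrm{RR}_1$ in general.*

*Proof.* (i) By (1),
$$
R=\frac{\sum_l\Pr(L_0=l)\,r_1(l)\,e(l)\,w_1(e(l))}{\sum_l\Pr(L_0=l)\,r_0(l)\,(1-e(l))\,w_0(e(l))}.
$$
Cohorts with one stratum show that the condition is necessary. Substituting it gives the stated formula, and hence sufficiency.

(ii) Both estimands equal $\theta$ in homogeneous cohorts, so the condition in (i) is necessary. Under it, $R$ is the average of $r_1(l)/r_0(l)$ with weights proportional to $\Pr(L_0=l)r_0(l)h(e(l))$. The estimands $\mathrm{RR}$ and $\mathrm{RR}_1$ are the same averages with $h=1$ and $h(e)=e$, which proves sufficiency.

For necessity, take two strata with arbitrary prevalences $e,e'$ and different risk ratios. Two weighted averages of these ratios agree only if their weights are proportional. Thus $h(e)=h(e')$ in the first case, and $h(e)/e=h(e')/e'$ in the second.

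(iii) We use a moment argument familiar from short panels (see Chernozhukov et al., 2013). Suppose $M\le n$. For each event concerning the matched set, its probability under $P_{a,e}$ is a polynomial in $e$ of degree at most $n$.

Take a cohort with $n+2$ strata and distinct prevalences $e(l)$. No polynomial $Q$ of degree at most $n$ equals $1/(1-e)$ at all these points, because $(1-e)Q(e)-1$ is a nonzero polynomial of degree at most $n+1$. Hence there are numbers $d_l$ with
$$
\sum_ld_l\,e(l)^j=0\quad(0\le j\le n),\qquad\sum_l\frac{d_l}{1-e(l)}=1.
$$
For small $\varepsilon\neq0$, add $\varepsilon d_l/\{\Pr(L_0=l)(1-e(l))\}$ to $r_0(l)$. This changes neither $\Pr(Y_K=1)$ nor, by (1), the distribution of the matched set. It adds $\varepsilon$ to both $\Pr(Y_K(0)=1)$ and $\Pr(Y_K(0)=1,A_0=1)$, and leaves the numerators of the two estimands unchanged. $\blacksquare$

For the ratio of discordant pairs, $w_1(e)=1-e$ and $w_0(e)=e$. Thus $h(e)=e(1-e)$, as in Table 1.

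**Theorem 2 (One-sided quota for the effect among the exposed).** *Let $m\ge1$ be an integer. Suppose that $M=0$ for exposed cases, and that recruitment for unexposed cases stops at the $m$th unexposed control. Then, for every function $f$,*
$$
\mathbb E^*\Big[\sum_{i=1}^Mf(L_0,A'_i)\Big]=m\,\frac{\mathbb E[f(L_0,A_0)Y_K(0)]}{\Pr(Y_K=1)}.\tag{3}
$$
*In particular,*
$$
\frac{\mathbb E^*[A_0]/\mathbb E^*[1-A_0]}{\mathbb E^*[X_1]/\mathbb E^*[X_0]}=\mathrm{RR}_1,\qquad
C=m\,\frac{\Pr(Y_K(0)=1)}{\Pr(Y_K=1)}.
$$
*This crude odds ratio is the value of the strategy $W=A_0+(1-A_0)X_1/m$. In every null cohort, $C=m$ and $V=(1+1/m)V_\infty$.*

*Proof.* For an unexposed case in stratum $l$, we have $X_0=m$, and $X_1$ has mean $m\,e(l)/(1-e(l))$. The sum in (3) therefore has conditional mean
$$
\frac{m\,\mathbb E[f(L_0,A_0)\mid L_0=l]}{1-e(l)}.
$$
By (1), the left-hand side of (3) equals
$$
\frac m{\Pr(Y_K=1)}\sum_l\Pr(L_0=l)\,r_0(l)\,\mathbb E[f(L_0,A_0)\mid L_0=l].
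$$
Exchangeability turns this into the right-hand side. The choice $f=1$ gives the formula for $C$.

Since $X_0=m(1-A_0)$, the crude odds ratio is $m\,\mathbb E^*[A_0]/\mathbb E^*[X_1]$, which is $R$ for the stated $W$. By consistency and (3) with $f(l,a)=a$, it equals $\mathbb E[A_0Y_K(1)]/\mathbb E[A_0Y_K(0)]=\mathrm{RR}_1$.

In a null cohort, $\Pr(Y_K(0)=1)=\Pr(Y_K=1)$, so $C=m$. Moreover, a case in stratum $l$ is exposed with probability $e(l)$. Writing $e=e(L_0)$, both denominators of $V$ in (2) equal $\mathbb E^*[e]^2$, and
$$
V=\frac{\mathbb E^*\big[e+\frac{e^2}{1-e}+\frac{e}{m(1-e)}\big]}{\mathbb E^*[e]^2}
=\Big(1+\frac1m\Big)\frac{\mathbb E^*[e/(1-e)]}{\mathbb E^*[e]^2}.
$$
Omitting the term containing $1/m$ gives $V_\infty$. $\blacksquare$

**Remark to Theorem 2.** Suppose that $e(l)\le b<1$ for all $l$.

(a) In a null cohort, (2) gives $V=(1+1/m)/\mathbb E^*[e(1-e)]$ for conventional matching. The ratio of the quota variance to this one is $\tilde{\mathbb E}[1/(1-e)]\,\tilde{\mathbb E}[1-e]$, where $\tilde{\mathbb E}$ reweights the cases in proportion to $e$. By Kantorovich's inequality, the ratio is at most $1+b^2/\{4(1-b)\}$.

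(b) If $m=1$ and recruitment is capped at $n$ controls, the conditional mean of $X_1$ becomes $e(1-e^n)/(1-e)$. Hence $\mathbb E^*[A_0]/\mathbb E^*[X_1]$ lies between $\mathrm{RR}_1$ and $\mathrm{RR}_1/(1-b^n)$.

(c) Consider a finite stratum with $n_1$ exposed and $n_0\ge1$ unexposed members. For each unexposed case, examine the other members in random order until one is unexposed or none remains. A given exposed member is reached with probability $1/n_0$. The expected count of exposed controls is thus $n_1$ times the observed risk among the unexposed. This is exactly the expected case count used in indirect standardisation of the full cohort.

**Theorem 3 (Two-sided quota for the marginal effect).** *Suppose that recruitment for every case stops at the $m$th concordant control. Then*
$$
\frac{\mathbb E^*[A_0M]}{\mathbb E^*[(1-A_0)M]}=\mathrm{RR},\qquad
C=m\,\frac{\Pr(Y_K(1)=1)+\Pr(Y_K(0)=1)}{\Pr(Y_K=1)},
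$$
*and the strategy $W=M/m$ has $V\le(1+1/m)V_\infty$ in every cohort.*

*Proof.* Let $p$ be the probability that a control is concordant, given $(L_0,A_0)$. Conditionally, $W$ has mean $1/p$ and second moment $\{1+(1-p)/m\}/p^2$. The three claims follow from Theorem 1 with $h=1$, from (1), and from (2), respectively. $\blacksquare$

### Per-protocol effect

Let $L_j$, $A_j$ and $Y_j$ be the covariates, exposure and cumulative event indicator at time $t_j$, with $Y_0=0$. Bars denote histories. For $a\in\{0,1\}$, let $Y_k(\bar a)$ be the cumulative event indicator under constant exposure $a$. We assume the following for each $j$.

- *Consistency:* $Y_j(\bar a)=Y_j$ if $A_i=a$ for all $i<j$ with $Y_i=0$.
- *Sequential exchangeability:* $(Y_{j+1}(\bar a),\dots,Y_K(\bar a))\perp A_j\mid Y_j=0,\bar L_j,\bar A_{j-1}=\bar a$.
- *Positivity:* $p_j=\Pr(A_j=a\mid Y_j=0,\bar L_j,\bar A_{j-1}=\bar a)>0$.

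Put $J=\max\{j:Y_j=0\}$. A case *adheres* to protocol $a$ if $\bar A_J=\bar a$. Cases that adhere to neither protocol receive no controls and weight zero.

**Theorem 4 (Repeated quotas for the marginal per-protocol effect).** *For each case adhering to protocol $a$ and each $j\le J$, draw controls independently from those who are event-free at $t_j$ and share the case's $(\bar L_j,\bar A_{j-1})$. Let $N_j$ be the number of draws needed to find $m$ controls with $A_j=a$, and put $W=\prod_{j=0}^J(N_j/m)$. Then, for $k=1,\dots,K$,*
$$
\mathbb E^*\big[I(\bar A_J=\bar a,\ J<k)\,W\big]=\frac{\Pr(Y_k(\bar a)=1)}{\Pr(Y_K=1)}.
$$
*The ratio of these expressions for $a=1$ and $a=0$ is the marginal per-protocol risk ratio at $t_k$.*

*Proof.* Given the case's history, the $N_j$ are independent, so $W$ has conditional mean $\prod_{j\le J}1/p_j$. The rest is the usual inverse probability argument. Fix $n<K$ and define
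$$
D=I(Y_n(\bar a)=0,Y_{n+1}(\bar a)=1),\qquad
B_j=\prod_{i=0}^j\frac{I(Y_i=0,A_i=a)}{p_i},\qquad B_{-1}=1.
$$
By consistency,
$$
\Pr(Y_K=1)\,\mathbb E^*[I(\bar A_J=\bar a,J=n)W]=\mathbb E[B_nD].
$$
For $j\le n$, sequential exchangeability gives $\mathbb E[B_jD]=\mathbb E[B_{j-1}I(Y_j=0)D]$. If $B_{j-1}D>0$, then $Y_j=Y_j(\bar a)=0$, so the indicator can be dropped. By induction, $\mathbb E[B_nD]=\mathbb E[D]$. Summing over $n<k$ completes the proof. $\blacksquare$

## Appendix C: Efficiency results for sequential matching

### Rules that attain Woolf's variance

Fix $\theta>0$ and a rule that recruits at least one control with positive probability. In this subsection, $\mathbb E_e$ denotes expectation for a matched set from one stratum with prevalence $e$ and risk ratio $\theta$. Thus $A_0$ is Bernoulli$(\pi)$, where
$$
\frac\pi{1-\pi}=\theta\,\frac e{1-e},
$$
and $C=\mathbb E_e[M]>0$.

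A statistic $\psi$ is an *estimating function at $\theta$* if $\mathbb E_e[\psi]=0$ for every $e\in(0,1)$. It may depend on $\theta$ but not on $e$. Put
$$
\mu=\mathbb E_e[\psi(A_0-\pi)],\qquad V(\psi)=\mathbb E_e[\psi^2]/\mu^2,
$$
with $V(\psi)=\infty$ if $\mu=0$. Here $\mu$ is the derivative of the mean of $\psi$ with respect to the true log risk ratio, so $V(\psi)$ is the usual sandwich variance.

A strategy satisfying Theorem 1(i) has the estimating function $\psi=A_0W-\theta(1-A_0)W$. For this function $\mu=\mathbb E_e[A_0W]$, and $V(\psi)$ agrees with (2).

**Theorem 5 (Classification of efficient rules).** *Every estimating function at $\theta$ satisfies, for every $e$,*
$$
V(\psi)\ge\frac1{\pi(1-\pi)}+\frac1{C\,e(1-e)}.\tag{4}
$$
*If equality holds at two different values of $e$, then one of the following holds almost surely, for some integer $m\ge1$ and up to a nonzero constant factor in $\psi$.*

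*(a) Only unexposed cases receive controls, until $m$ controls are unexposed, and $\psi=mA_0-\theta X_1$.*

*(b) Only exposed cases receive controls, until $m$ controls are exposed, and $\psi=X_0-\theta m(1-A_0)$.*

*(c) Exposed cases receive $m$ controls and unexposed cases receive $\theta m$ controls, where $\theta m$ is an integer, and $\psi=A_0X_0-(1-A_0)X_1$.*

*Conversely, each of (a), (b) and (c) gives equality for every $e$.*

*Proof.* **Step 1: the bound.** Differentiate $\mathbb E_e[\psi]=0$ in $e$. Lemma 1 and $d\pi/de=\pi(1-\pi)/\sigma^2$ give
$$
\mathbb E_e[\psi Z]=-\mu.\tag{5}
$$
By Lemma 1, the variables $A_0-\pi$ and $Z$ are orthogonal, with second moments $\pi(1-\pi)$ and $\sigma^2C$. Bessel's inequality now gives (4). Since $Z/\sigma^2=X_1/e-X_0/(1-e)$, equality holds at $e$ if and only if $\mu\ne0$ and, almost surely,
$$
\psi=\mu\Big\{\frac{A_0}\pi-\frac{1-A_0}{1-\pi}-\frac1C\Big(\frac{X_1}e-\frac{X_0}{1-e}\Big)\Big\}.\tag{6}
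$$

**Step 2: the stopping points lie on parallel lines.** This step adapts the argument of DeGroot (1959). Suppose that (6) holds at $e$ and at $e'\ne e$. By Lemma 1, both identities hold almost surely under every prevalence.

The coefficient vectors of $(X_1,X_0)$ in the two identities are nonzero multiples of $(1/e,-1/(1-e))$ and $(1/e',-1/(1-e'))$. These vectors are linearly independent. Subtracting the identities therefore gives constants $(u,v)\ne(0,0)$ and $z_0,z_1$ such that
$$
uX_1+vX_0=z_a\quad\text{almost surely on }\{A_0=a\}.
$$
By Wald's identity,
$$
\{ut+v(1-t)\}\,\mathbb E_{a,t}[M]=z_a\qquad(0<t<1).\tag{7}
$$
For at least one $a$, we have $\mathbb E_{a,t}[M]>0$ for all $t$. For that $a$, equation (7) shows first that $z_a\neq0$, and then that $ut+v(1-t)$ has no zero in $(0,1)$. After a change of sign, we may assume $u,v\ge0$ and $z_a>0$.

Suppose that $0<u<v$. For that same $a$, the number $M$ is bounded. If all controls are exposed, the rule must stop after exactly $n=z_a/u\ge1$ draws. If the first $n-1$ controls are exposed and the $n$th is unexposed, the running value of $uX_1+vX_0$ jumps past $z_a$ and never returns. This event has positive probability, which is a contradiction. The case $0<v<u$ is excluded in the same way.

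Thus $u=0$, $v=0$ or $u=v$. We treat these in turn, writing $o=e/(1-e)$.

**Step 3: $u=0$ or $v=0$.** If $u=0$, then $X_0$ equals an integer $n_a\ge0$ on $\{A_0=a\}$, and $n_0,n_1$ are not both zero. The first time at which $n_a$ unexposed controls have been seen is at most $M$. By (7), it has the same mean as $M$, so it equals $M$ almost surely. Hence
$$
C=\frac{\pi n_1+(1-\pi)n_0}{1-e}.
$$
Put $c=\mu/(Ce)\ne0$. Substitution in (6) gives
$$
\psi=\begin{cases}c\,(2n_1o+n_0/\theta-X_1)&\text{if }A_0=1,\\[2pt] c\,(-\theta n_1o^2-X_1)&\text{if }A_0=0.\end{cases}\tag{8}
$$
This holds at both prevalences. For an $a$ with $n_a>0$, the variable $X_1$ is not constant on $\{A_0=a\}$, so $c$ has the same value at both. The first line of (8) then forces $n_1=0$. This is (a), with $m=n_0$.

If $v=0$, interchange the exposure labels, which replaces $\theta$ by $1/\theta$. The same argument gives (b).

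**Step 4: $u=v$.** Now $M=n_a$ on $\{A_0=a\}$, and $C=\pi n_1+(1-\pi)n_0$. Put $c=\mu/(C\sigma^2)\neq0$. Substitution in (6) gives
$$
\psi=\begin{cases}c\,\{n_1+(n_0/\theta-n_1)(1-e)^2-X_1\}&\text{if }A_0=1,\\[2pt] c\,\{(n_0-\theta n_1)e^2-X_1\}&\text{if }A_0=0.\end{cases}\tag{9}
$$
As before, $c$ has the same value at both prevalences. Therefore $n_0=\theta n_1$, which is (c).

**Step 5: the converse.** With $n_1=0$ in (8), or $n_0=\theta n_1$ in (9), the same substitutions show that the stated $\psi$ has the form (6), with $\mu\ne0$, for every $e$. It thus has mean zero and attains (4) for every $e$. Case (b) follows by relabelling. $\blacksquare$

**Corollary 1.** *The one-sided quota rules and their mirror images are the only rules that attain (4) for all $e$ at two different values of $\theta$. They attain it at every $\theta$.*

*Proof.* A rule of type (c) determines $\theta$ as the ratio of its two sample sizes. The rules in (a) and (b) do not involve $\theta$. $\blacksquare$

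**Remark to Theorem 5.** The proof uses only that, within a matching stratum, control exposures are independent Bernoulli$(e)$ variables and the case's exposure odds are $\theta e/(1-e)$. By Bayes' theorem, this also holds in two other settings:

- under survivor sampling, with $\theta$ the conditional odds ratio;
- under risk-set sampling, with strata defined by $(L_0,J)$ and $\theta$ the conditional discrete-time hazard ratio.

Theorem 5 and Corollary 1 apply to these schemes unchanged. If $\theta$ varies between strata, the crude odds ratio under rule (a) is $\mathbb E^*[\pi]/\mathbb E^*[\pi/\theta]$. This is the harmonic mean of the stratum-specific ratios over exposed cases.

### Controls needed for a given efficiency

For $m>0$, consider all strategies that have $R=\mathrm{RR}$ in every cohort and satisfy
$$
V\le(1+1/m)\,V_\infty\quad\text{in every null cohort}.\tag{10}
$$
Let $\gamma(m)$ be the infimum, over these strategies, of the supremum of $C$ over null cohorts. Define $\gamma_1(m)$ in the same way for $\mathrm{RR}_1$.

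**Theorem 6 (Price of the marginal risk ratio).** *For every integer $m\ge1$, $\gamma_1(m)=m$. For every $m>0$, we have $\gamma(m)>m$ and*
$$
m+\tfrac12\sqrt m-\tfrac94\ \le\ \gamma(m)\ \le\ m+\sqrt{8m}+4.
$$
*The strategy giving the upper bound satisfies $V\le(1+1/m)V_\infty$ in every cohort, null or not.*

*Proof.* By Theorem 1, a strategy for either estimand must recruit controls with positive probability. In a null cohort with one stratum, $V_\infty=1/\sigma^2$, and (4) reads $V\ge(1+1/C)V_\infty$. Hence (10) requires $C\ge m$. Theorem 2 now gives $\gamma_1(m)=m$.

**Upper bound for $\gamma$.** Let $s=\lceil\sqrt{m/2}\,\rceil$. For each case, recruit until $s$ controls are concordant, and let $F$ be the number of discordant controls found. Put
$$
r=\Big\lceil m\,\frac{F+1}{F+s}\Big\rceil.
$$
Continue until $r$ further controls are concordant. If this second stage takes $N$ draws, set $W=N/r$.

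Condition on $(L_0,A_0)$. Let $p$ be the concordance probability and $q=1-p$. Then
$$
\mathbb E[W\mid F]=\frac1p,\qquad\mathbb E[W^2\mid F]=\frac{1+q/r}{p^2}.
$$
By Theorem 1, $R=\mathrm{RR}$ in every cohort. Moreover,
$$
\mathbb E\Big[\frac{F+s}{F+1}\Big]=\sum_{j\ge0}\frac{j+s}{j+1}\binom{j+s-1}{j}p^sq^j=\sum_{j\ge0}\binom{j+s}{j+1}p^sq^j=\frac{1-p^s}q.
$$
Hence $\mathbb E[q/r]\le1/m$, and (2) gives $V\le(1+1/m)V_\infty$ in every cohort.

For the cost, Jensen's inequality gives $\mathbb E[1/(F+s)]\ge p/s$. Therefore
$$
p\,\mathbb E[M]=s+\mathbb E[r]\le s+1+m\Big(1-\frac{(s-1)p}s\Big)=s+1+m\Big(q+\frac ps\Big).
$$
In a stratum of a null cohort, the mean number of controls is the sum of the left-hand side over $p=e$ and $p=1-e$. Thus
$$
C\le2s+2+m+m/s\le m+\sqrt{8m}+4.
$$

**Lower bound for $\gamma$.** Take a strategy for $\mathrm{RR}$ that satisfies (10) and has $C\le m+\Delta$ in every null cohort, where $\Delta>0$. By Theorem 1, we may scale $W$ so that $w_1(e)=1/e$ and $w_0(e)=1/(1-e)$. We use only null cohorts with one stratum.

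The idea is that an unexposed case whose controls are all unexposed can receive only about $\Delta$ controls. Its weight then cannot be nearly optimal at two different prevalences of order $1/\Delta$.

*Step 1: the weight is close to an affine function of the counts.* Put $\psi=(2A_0-1)W$. Then $\mu=1$ and $V=\mathbb E_e[\psi^2]$. By (5), the orthogonality of $A_0-e$ and $Z$, and (10),
$$
\mathbb E_e\Big[\Big(\psi-\frac{A_0-e}{\sigma^2}+\frac Z{m\sigma^2}\Big)^2\Big]
=V-\frac1{\sigma^2}-\frac2{m\sigma^2}+\frac C{m^2\sigma^2}\le\frac\Delta{m^2\sigma^2}.\tag{11}
$$

*Step 2: entirely unexposed sets are small.* Lemma 1 and the Cauchy–Schwarz inequality give $\operatorname{Var}_{1,e}(W)\ge\sigma^2w_1'(e)^2/\mathbb E_{1,e}[M]$. Thus
$$
\frac1{m\sigma^2}\ge V-V_\infty\ge e\operatorname{Var}_{1,e}(W)\ge\frac{1-e}{e^2\,\mathbb E_{1,e}[M]}.
$$
It follows that $e\,\mathbb E_{1,e}[M]\ge m(1-e)^2$. The bound on $C$ then gives
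$$
(1-e)\,\mathbb E_{0,e}[M]\le m+\Delta-m(1-e)^2.
$$

Let $M^\circ$ be the stopping time of the rule when the case and all controls are unexposed. It is a function of $U$ alone, and
$$
\mathbb E_{0,e}[M]\ge\sum_{n\ge0}(1-e)^n\Pr(M^\circ>n).
$$
Letting $e\to0$ yields
$$
\mathbb E[M^\circ]\le\Delta.\tag{12}
$$
In particular, $M^\circ$ is finite almost surely. Let $W^\circ$ be the weight of the resulting matched set.

*Step 3: comparison of two prevalences.* Define
$$
\xi(e)=\frac{m-M^\circ}{1-e}-mW^\circ.
$$
Given $U$, the event $\{A_0=0,X_1=0\}$ has probability $(1-e)^{M^\circ+1}$. On this event, the quantity squared in (11) equals $\xi(e)/m$. Hence
$$
\mathbb E\big[(1-e)^{M^\circ}\xi(e)^2\big]\le\frac\Delta{e(1-e)^2}.
$$

Fix $t\in(0,1)$, and for functions $g$ of $U$ put $\|g\|^2=\mathbb E[(1-t)^{M^\circ}g^2]$. For $e\le t$, the last display gives $\|\xi(e)\|\le\sqrt{\Delta/e}\,/(1-e)$. The weight $W^\circ$ cancels in the difference
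$$
\xi(t)-\xi(t/4)=\frac{(3t/4)(m-M^\circ)}{(1-t)(1-t/4)}.
$$
By the triangle inequality, $(3t/4)\,\|m-M^\circ\|\le3\sqrt{\Delta/t}$. That is,
$$
t^3\,\|m-M^\circ\|^2\le16\Delta.
$$

The function $x\mapsto(1-t)^x(m-x)_+^2$ is convex and nonincreasing, being a product of two nonnegative functions with these properties. Jensen's inequality and (12) therefore give
$$
t^3(1-t)^\Delta(m-\Delta)_+^2\le16\Delta.
$$
Choose $t=3/(\Delta+3)$, so that $(1-t)^\Delta\ge\exp(-3)$. Since $16\exp(3)/27<12$,
$$
(m-\Delta)_+^2\le12\,\Delta(\Delta+3)^3.
$$
This fails for all sufficiently small $\Delta$, so $\gamma(m)>m$.

Finally, the inequality of arithmetic and geometric means gives $\Delta(\Delta+3)^3\le(\Delta+\frac94)^4$ and $9\Delta\le(\Delta+\frac94)^2$. Hence
$$
m\le\big(\tfrac19+\sqrt{12}\big)\big(\Delta+\tfrac94\big)^2\le4\big(\Delta+\tfrac94\big)^2,
$$
and so $\Delta\ge\frac12\sqrt m-\frac94$. $\blacksquare$
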